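# Exact Asymptotics of the Best Fixed-Basis Error for Barron's Class and Its Subclasses with Few Active Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest worst-case error attainable with $n$ fixed basis functions is studied for functions on $[0,1]^d$ that have a bounded first Fourier moment and depend on an unknown subset of $k$ variables. Barron (for $k=d$) and Gnecco bounded this error from below. Here it is determined within an absolute factor for all $n,d,k$, in every norm between the $\mathcal L_2$-norm and the supnorm. In the $\mathcal L_2$-norm it is determined within a factor $1+o(1)$ as $n\to\infty$, however $d$ and $k$ vary with $n$. The estimates carry over to uniformly convex functional optimization problems.

## 1. Introduction

A common way to minimize a functional is to restrict it to linear combinations of $n$ computational units. In a *fixed-basis scheme*, such as the Ritz method, the units are chosen in advance. In a *variable-basis scheme*, such as a one-hidden-layer perceptron, they contain parameters that are adapted to the problem [1]. To measure what adaptation gains, one must know the error of the best fixed basis, that is, the Kolmogorov width of the set of possible solutions.

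Barron [2] made this comparison for functions with a bounded first Fourier moment. Perceptrons approximate them with error $O(n^{-1/2})$, while every fixed basis has worst-case error $\Omega(d^{-1}n^{-1/d})$. Gnecco [3] extended the lower bound to functions of $k$ unknown variables out of $d$. Both proofs count orthogonal cosines, a method developed further in [4], and neither provides a matching upper bound.

Later sharp results concern related classes. For the larger variation spaces of neural networks, Siegel and Xu [5] found the order of the widths in fixed dimension, and Wu and Long [6] characterized the widths on the sphere by the spectrum of a kernel. For periodic Sobolev spaces, Kühn, Mayer, and Ullrich [7] found the joint order in $n$ and $d$. Closest to our problem, Nguyen, Nguyen, and Sickel [8] obtained exact $\mathcal L_2$-widths and asymptotic constants for weighted Wiener algebras. These are periodic analogues of Barron's class, for which the problem reduces to a diagonal operator. That reduction is unavailable for Barron's class, which contains all real frequencies. We show that in high dimension its width is in fact asymptotically larger than the periodic one.

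Our main result is Proposition 2.5. It gives the $\mathcal L_2$-width of the classes of [2, 3], with the exact constant, in five regimes that together exhaust the ways in which $n$ can tend to infinity. To our knowledge this is new also for Barron's original class. It is preceded by the more elementary Proposition 2.3, which gives the order for all values of the parameters. In particular, for large $n$ the bound of [3] is too small by a factor of order $(d/k)^{1-1/k}$.

Section 2 recalls the earlier bounds and proves the new ones. Section 3 applies them to functional optimization, and Section 4 discusses what remains open.

## 2. Sharp Bounds for Fixed-Basis Approximation

Throughout, $n\ge1$ and $1\le k\le d$; the number $k$ is called $d'$ in [3]. The cube $[0,1]^d$ carries the uniform measure. Norms and distances of functions refer to $\mathcal L_2$ unless a subscript is shown. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants, and $a\sim b$ when $a/b\to1$. The letter $K$ denotes absolute constants, $\|\omega\|_0$ is the number of nonzero components of $\omega$, and $\operatorname{sinc}t=(\sin t)/t$. Put
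$$e_\omega(x)=e^{\mathrm i\omega\cdot x},\qquad g_{\omega,\theta}(x)=\cos(\omega\cdot x+\theta),\qquad |\omega|=\sup_{x\in[0,1]^d}|\omega\cdot x|=\frac{\|\omega\|_1+|\sum_i\omega_i|}{2}.$$
The norm $|\omega|$ is the larger of the $l_1$-norms of the positive and negative parts of $\omega$. Hence $\|\omega\|_2^2\le2|\omega|^2$, and setting components to zero does not increase $|\omega|$.

Let $\Gamma_{d,k,C}$ be the set of real functions that depend on at most $k$ of their $d$ variables and have the form
$$f(x)=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot x}e^{\mathrm i\theta(\omega)}F(d\omega),\qquad\int_{\mathbb R^d}|\omega|\,F(d\omega)\le C,$$
with $F$ a finite positive measure. Barron's class is $\Gamma_{d,d,C}$. The best worst-case $\mathcal L_p$-error of $n$ fixed basis functions is $Cw_p$, where
$$w_p=w_p(n,d,k)=\inf_{\dim V\le n}\ \sup_{f\in\Gamma_{d,k,1}}\operatorname{dist}_p(f,V).\tag{2.1}$$
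Here $V$ is a real linear space, and $p=\infty$ stands for the supnorm.

**Theorem 2.1** (see [2, Theorem 1]). *For each $f\in\Gamma_{d,d,C}$ and each sigmoidal function $\sigma$, some perceptron $f_n(x)=c_0+\sum_{i=1}^nc_i\sigma(a_i\cdot x+b_i)$ satisfies $\|f-f_n\|\le2C/\sqrt n$.*

**Theorem 2.2** (see [3, Propositions 2.4 and 2.8], and [2, Theorem 6] for $k=d$). *Let $k$ divide $d$, and let $p\in\{2,\infty\}$. Then $w_p\ge1/(8\pi)$ for $n\le(d+1)/2$, and for larger $n$*
$$w_p\ge\Big(\frac dk\Big)^{1/k}\frac{(2n)^{-1/k}}{16\pi e^{\pi-1}k}.\tag{2.2}$$

### 2.1. Matching Bounds in the $\mathcal L_2$-Norm and in the Supnorm

Let $\mathcal P_m$ be the span of the monomials of degree at most $m$ that involve at most $k$ variables. There are $\binom mh$ ordered $h$-tuples of positive integers with sum at most $m$, so
$$N(m):=\dim\mathcal P_m=\sum_{h=0}^k\binom dh\binom mh .$$

**Proposition 2.3.** *Let $m\ge1$ be the integer with $N(m-1)\le n<N(m)$. For $2\le p\le\infty$,*
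$$\frac1{4\pi m}\le w_2\le w_p\le w_\infty\le\frac e{2m}.\tag{2.3}$$
*Consequently,*
$$w_p\asymp\begin{cases}1,&n\le d,\\[2pt] \dfrac{\ln(1+d/\ln n)}{\ln n},&d<n<\binom{d+k}k,\\[8pt] \dfrac d{k^2}\,n^{-1/k},&n\ge\binom{d+k}k.\end{cases}\tag{2.4}$$

*Proof.* The class contains all constants, so only spaces $V$ containing $1$ have a finite error. For these,
$$\sup_{f\in\Gamma_{d,k,1}}\operatorname{dist}_p(f,V)=\sup_{0<\|\omega\|_0\le k,\ \theta}\frac{\operatorname{dist}_p(g_{\omega,\theta},V)}{|\omega|}.\tag{2.5}$$
Indeed, each $g_{\omega,\theta}/|\omega|$ on the right belongs to the class. Conversely, suppose that $f$ depends only on the variables in $J$. Setting the others to zero gives $f=\int g_{\omega_J,\theta(\omega)}F(d\omega)$ with $|\omega_J|\le|\omega|$. It remains to note that $\operatorname{dist}_p(\cdot,V)$ is a continuous seminorm that vanishes on constants.

*Upper bound.* On the cube, $\omega\cdot x$ ranges over an interval of length $\|\omega\|_1\le2|\omega|$. Interpolating the cosine at $m$ Chebyshev nodes of this interval gives, for every $m\ge1$ and $\|\omega\|_0\le k$,
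$$\operatorname{dist}_\infty(g_{\omega,\theta},\mathcal P_{m-1})\le\frac{2(|\omega|/2)^m}{m!}\le\Big(\frac{e|\omega|}{2m}\Big)^m.\tag{2.6}$$
This distance is also at most $1$, so it is at most $e|\omega|/(2m)$. Now use (2.5).

*Lower bound.* Let $V$ have worst-case $\mathcal L_2$-error $w$, and let $P$ be the orthogonal projection onto its complexification. Considering real and imaginary parts, we get
$$1-\|Pe_\omega\|^2\le2w^2|\omega|^2\qquad(\|\omega\|_0\le k).\tag{2.7}$$
Since $\sum_{l\in\mathbb Z^d}\|Pe_{2\pi l}\|^2=\dim V$, it follows that
$$n\ge\sum_{l\in\mathbb Z^d,\ \|l\|_0\le k}\big(1-8\pi^2w_2^2|l|^2\big)_+.\tag{2.8}$$
In particular, if at least $Ln$ of these vectors $l$ satisfy $|l|\le M$, with $L>1$, then
$$w_2\ge\frac{\sqrt{2(1-1/L)}}{4\pi M}.\tag{2.9}$$
The exponent vectors of the monomials in $\mathcal P_m$ and their opposites provide $2N(m)-1\ge2n$ such vectors for $M=m$. This proves (2.3).

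*Evaluation of $m$.* If $n\le d$, then $m=1$. For $r\le k$ we have $N(r)=\binom{d+r}r$, which lies between $(1+d/r)^r$ and $e^r(1+d/r)^r$. In the second case of (2.4), $2\le m\le k$, so $\ln n\asymp m\ln(1+d/m)$. This implies $\ln(1+d/\ln n)\asymp\ln(1+d/m)$ and gives the stated order. For $r\ge k$,
$$\Big(\frac{dr}{k^2}\Big)^k\le\binom dk\binom rk\le N(r)\le\sum_{h\le k}\binom dh\cdot\sum_{h\le k}\binom rh\le\Big(\frac{e^2dr}{k^2}\Big)^k.$$
In the third case $m>k$, and therefore $m\asymp k^2n^{1/k}/d$. □

*Remark 2.4.* The lower bound in (2.3) uses the orthogonality argument of [2, 3]. The gain comes from counting the multi-indices exactly and from the upper bound. In the third case of (2.4), the width exceeds (2.2) by a factor of order $(d/k)^{1-1/k}$. For fixed $k$, $C$, and $\varepsilon<C/(4\pi k)$, accuracy $\varepsilon$ requires $\Theta(d^k)$ fixed units, whereas [3] gives $\Omega(d)$. By Theorem 2.1, $\lceil4C^2/\varepsilon^2\rceil$ sigmoidal units suffice in the $\mathcal L_2$-norm.

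### 2.2. Exact Asymptotics in the $\mathcal L_2$-Norm

The regimes are distinguished by
$$j=\min\Big\{h:\binom dh\ge n\Big\},\qquad u=\frac1k\ln\frac n{\binom dk}.$$
We use $j$ only when $\ln n=o(d)$. It then exists and is $o(d)$. Four objects enter the constants.

**(a)** For $U\subseteq\{1,\dots,d\}$, let $H_U$ be the space of functions that depend only on the variables in $U$ and have mean zero in each of them. These spaces decompose $\mathcal L_2$ orthogonally. Write $P_U$ for the projections, $f_U=P_Uf$, and $f^{\ge h}=\sum_{\#U\ge h}f_U$. When $\#U=h$, identify $H_U$ with $H_{\{1,\dots,h\}}$ by listing the variables in increasing order. For a symmetric operator $A$ on the latter (real) space, put
$$\Delta_A(f)=\|f^{\ge h}\|^2-\sum_{\#U=h}\langle Af_U,f_U\rangle,\qquad \beta_{h,k}(\xi)^2=\inf_{0\le A\le I,\ \operatorname{tr}A\le\xi}\ \sup_{\omega,\theta}\frac{\Delta_A(g_{\omega,\theta})}{|\omega|^2}.$$
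Here $\omega$ ranges over the nonzero vectors of finite length at most $k$, and $k=\infty$ is allowed.

**(b)** Let $q(t)=1-\operatorname{sinc}^2(t/2)$, and let $\bar q$ be its least concave majorant on $[0,\infty)$. Since $q\le1$, with equality first at $2\pi$, the function $\bar q$ is an increasing bijection from $[0,2\pi]$ onto $[0,1]$. Let $\bar q^{-1}$ denote the inverse of this bijection. The maximum
$$\kappa=\max_{t>0}q(t)/t\approx0.1983$$
is attained at some $t_0\in(0,2\pi]$, and $\bar q(t)=\kappa t$ on $[0,t_0]$.

**(c)** For a probability measure $\nu$ on $\mathbb R$, the operator $\rho_\nu f=\int\langle f,e_t\rangle e_t\,\nu(dt)$ on complex $\mathcal L_2([0,1])$ is positive and has trace one. If its eigenvalues are $p_1\ge p_2\ge\cdots$, its von Neumann entropy is $S(\nu)=-\sum_r p_r\ln p_r$. Put
$$\mathcal S(a,b)=\sup\Big\{S(\nu):\int|t|\,\nu(dt)\le a,\ \ \nu(\mathbb R\setminus\{0\})\le b\Big\}.$$
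We check below that $\mathcal S(\cdot,b)$ is an increasing bijection of $[0,\infty)$ for $0<b\le1$.

**(d)** For $\mu\ge1$, let $G(\mu)=\ln2+\mu\ln\mu-(\mu-1)\ln(\mu-1)$. This function increases from $\ln2$ to $\infty$.

**Proposition 2.5.** *Consider a sequence of triples $(n,d,k)$ with $n\to\infty$.*

*(i) Suppose that $d\to\infty$ and $k\to k_\infty\le\infty$. Suppose also that, for a fixed $h$ with $1\le h\le k$, one has $n/\binom d{h-1}\to\infty$ and $n/\binom dh\to\xi\in[0,\infty)$. Then*
$$w_2\to\beta_{h,k_\infty}(\xi)>0.$$

*(ii) If $\ln n=o(d)$, $j\to\infty$, and $j\le k$, then*
$$w_2\sim\frac{\sqrt2}{k\,\bar q^{-1}(j/k)}.$$

*(iii) If $(\ln n)/d\to\lambda\in(0,\infty)$ and $k/d\to b>0$, then*
$$w_2\sim\frac{\sqrt2}{ad},\qquad\text{where }\ \mathcal S(a,b)=\lambda.$$

*(iv) If $k\to\infty$, $u\ge0$, and either $u\to\infty$ or $k/d\to0$, then*
$$w_2\sim\frac{\sqrt2}{2\pi k\mu},\qquad\text{where }\ G(\mu)=\max\{u,\ln2\}.$$

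*(v) If $k$ is constant and $u\to\infty$, then*
$$w_2\sim\frac{\sqrt2}{4\pi}\left[\frac{2}{(k+2)\,k!}\binom{2k}k\binom dk\frac1n\right]^{1/k}.$$

*Every sequence with $n\to\infty$ has a subsequence of one of these five types.*

*Remark 2.6.* For Barron's class, (v) identifies $\lim_n n^{1/d}w_2(n,d,d)$ in each dimension. If $\ln n/\ln d\to\infty$ and $\ln n=o(d)$, then $j\sim\ln n/\ln(d/\ln n)$, and (ii) becomes
$$w_2(n,d,d)\sim\sqrt2\,\kappa\,\frac{\ln(d/\ln n)}{\ln n}.$$
In this range Theorem 2.2 gives only the order $1/d$.

If $n\to\infty$, $n=o(d)$, and $k\ge2$, then (i) gives $w_2\to1/\sqrt6$, in place of the bound $1/(8\pi)$. Indeed, the variance of $g_{\omega,\theta}$ is at most $\|\omega\|_2^2/12\le|\omega|^2/6$, with asymptotic equality for $\sin(t(x_1-x_2))$ as $t\to0$.

### 2.3. Derivation of the Exact Asymptotics

Our lower estimates average over a distribution of frequencies, a principle due to Ismagilov [9] and applied to networks in [6]. Part (iii) adapts the typical subspaces of Schumacher [10], and the idea from [11] of summing such subspaces over several bases. Thresholds at the powers of $d$, as in (i), were found for random features in [12]. The lower estimate in (v) is the one given by the periodic theory [8]; the point there is that a single space attains it for all real frequencies.

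The first lemma reduces the problem to frequencies in the set
$$\Omega(R)=\{\omega:\|\omega\|_0\le k,\ 2|\omega|\le R\},$$
on which $\|\omega\|_1\le R$.

**Lemma 2.7.** *Let $n\to\infty$ and $R\to\infty$.*

*(a) If $\inf_{\omega\in\Omega(R)}\|Pe_\omega\|\to0$ for every sequence of orthogonal projections $P$ of rank at most $n$, then $w_2\ge(1-o(1))\sqrt2/R$.*

*(b) Suppose that, for a fixed $\eta>0$, there are real spaces $V$ with $\dim V\le(1-\eta)n$ and*
$$\operatorname{dist}(g_{\omega,\theta},V)^2\le2|\omega|^2/R^2+o(1)\tag{2.10}$$
*uniformly in $\omega\in\Omega(R)$ and $\theta$. Then $w_2\le(1+o(1))\sqrt2/R$. In particular, this holds if there are complex spaces $W$ of dimension $o(n)$ with $\operatorname{dist}(e_\omega,W)\to0$ uniformly on $\Omega(R)$.*

*Proof.* Part (a) follows from (2.7). The last assertion of (b) follows from the first by taking $V=\operatorname{Re}W$.

We need two estimates. Let $c_l$ be the coefficients of $g=g_{\omega,\theta}$ in the orthonormal basis of products of Legendre polynomials. The Legendre differential equation gives
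$$\sum_lc_l^2\sum_il_i(l_i+1)=\sum_i\int x_i(1-x_i)(\partial_ig)^2\,dx\le\|\omega\|_2^2/4 .$$
Moreover, $c_l=0$ unless the support of $l$ lies in that of $\omega$. Hence
$$\operatorname{dist}(g_{\omega,\theta},\mathcal P_m)^2\le\frac{\|\omega\|_2^2}{8(m+1)}\qquad(\|\omega\|_0\le k,\ m\ge0).\tag{2.11}$$
Next, the elementary inequality $\operatorname{sinc}^2t\le(1+t^2/3)^{-1}$ gives
$$\|g_{\omega,\theta}\|^2\le\tfrac12+\tfrac12\prod_i|\operatorname{sinc}\omega_i|\le\tfrac12+\tfrac12\big(1+\|\omega\|_2^2/3\big)^{-1/2}.\tag{2.12}$$

Let $M=\lfloor R/(8\pi)\rfloor$, and let $P$ project onto the complexification of $V$. By (2.10), eventually $\|Pe_{2\pi l}\|^2\ge1/2$ whenever $\|l\|_0\le k$ and $|l|\le M$. Thus $2N(M)-1\le2n$, so $N(M)\le n$. Put $m=\lfloor\eta M/2\rfloor$, which is of order $R$. Since $(N(r)-1)/r$ is nondecreasing in $r$, eventually $N(m)\le1+\eta n/2\le\eta n$. So $V'=V+\mathcal P_m$ has dimension at most $n$.

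By (2.5), it remains to bound $\operatorname{dist}(g_{\omega,\theta},V')/|\omega|$ by $(1+o(1))\sqrt2/R$.

- For $|\omega|\le m/e$, (2.6) bounds this ratio by $e2^{-m}/m=o(1/R)$.
- For $m/e\le|\omega|\le R/2$, the bound follows from (2.10), because $|\omega|/R$ stays away from zero.
- For $|\omega|>R/2$, it suffices that $\operatorname{dist}(g_{\omega,\theta},V')^2\le1/2+o(1)$. This follows from (2.11) if $\|\omega\|_2^2\le\sqrt m$, and from (2.12) otherwise. □

**Lemma 2.8.** *Let $f$ depend on $r\le d/2$ variables, let $P$ be an orthogonal projection of rank at most $n$, and let $\tau$ be a uniformly random permutation of the variables. For $h\le d$,*
$$\mathbb E\|P\tau f^{\ge h}\|^2\le2^r\,n\,\|f\|^2\Big/\binom dh .$$

*Proof.* There are at most $2^r$ nonzero components $f_U$, and each has $\#U\le r$. Therefore
$$\|P\tau f^{\ge h}\|^2\le2^r\sum_{h\le\#U\le r}\operatorname{tr}(PP_{\tau U})\|f_U\|^2.$$
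Since $\sum_U\operatorname{tr}(PP_U)\le n$, each trace has expectation at most $n/\binom d{\#U}\le n/\binom dh$. □

We next describe the Fourier series of $e_\omega$ in probabilistic terms. For $z\in\mathbb R$, let $[z]$ be a nearest integer, and let $X_z$ be an integer random variable with
$$\mathbb P(X_z=r)=|\langle e_{2\pi z},e_{2\pi r}\rangle|^2=\operatorname{sinc}^2(\pi(z-r)).$$
For $r\ne0$,
$$\mathbb P(X_z-[z]=r)\le4(z-[z])^2/r^2\le1/r^2,\tag{2.13}$$
and consequently
$$\mathbb E\ln(1+|X_z|)\le K|z|,\qquad\mathbb E\ln^2(2+|X_z|)\le K\ln^2(2+|z|).\tag{2.14}$$
For $\omega=2\pi z\in\mathbb R^d$, let $X$ have independent components $X_{z_i}$. Then, for $\Lambda\subset\mathbb Z^d$,
$$\operatorname{dist}\big(e_\omega,\operatorname{span}\{e_{2\pi l}:l\in\Lambda\}\big)^2=\mathbb P(X\notin\Lambda),\qquad\|e_\omega^{\ge h}\|^2=\mathbb P(\|X\|_0\ge h).$$
The variable $\|X\|_0$ has mean $\sum_iq(\omega_i)$, and its variance is at most its mean.

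Put $\ell(l)=\sum_i\ln(1+|l_i|)$ and $\zeta_s=\sum_{r\in\mathbb Z}(1+|r|)^{-s}$. Then $\zeta_2<e$, and $\zeta_s\to1$ as $s\to\infty$. Summing $e^{-s\ell(l)}$ over $\mathbb Z^r$ gives
$$\#\{l\in\mathbb Z^r:\ell(l)\le y\}\le e^{sy}\zeta_s^r\qquad(s>1).\tag{2.15}$$
This number is therefore at most $e^{2y+r}$, and it is $e^{o(r)}$ when $y=o(r)$.

**Lemma 2.9.** *Let $h\to\infty$, $h/d\to0$, and $R=O(h)$. There are numbers $\gamma\to0$ and sets $\Lambda$ of cardinality $o\big(\binom d{h-1}\big)$ such that $\mathbb P(X\notin\Lambda)\to0$, uniformly over all $\omega$ with $\|\omega\|_1\le R$ and $\sum_iq(\omega_i)\le(1-2\gamma)h$.*

*Proof.* Let $L=\ln(d/h)$, $\gamma=\max\{L^{-1/3},h^{-1/3}\}$, and
$$\Lambda=\{l\in\mathbb Z^d:\|l\|_0\le(1-\gamma)h,\ \ell(l)\le h/\gamma\}.$$
The inequalities of Chebyshev and Markov, with (2.14), give $\mathbb P(X\notin\Lambda)\le1/(\gamma^2h)+O(\gamma)\to0$. By (2.15),
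$$\#\Lambda\le\binom d{\lfloor(1-\gamma)h\rfloor}e^{3h/\gamma}\le\binom d{h-1}\Big(\frac h{d-h}\Big)^{\gamma h-1}e^{3h/\gamma}.$$
The product of the last two factors tends to zero, because $\gamma^2L\to\infty$ and $\gamma h\to\infty$. □

*Proof of Proposition 2.5.* We may pass to subsequences freely, and inequalities are asserted from some term of the sequence onward. In (ii)–(v), define $R$ so that the claim reads $w_2\sim\sqrt2/R$. The number $\delta>0$ is small and fixed, and is sent to zero at the end.

**(i)** The limit, once established, is positive by (2.3), since $N(m)\ge\binom dh\binom mh>n$ for a fixed $m$.

We first reduce to constant $k$. Let $\omega'$ keep the $r$ components of $\omega$ of largest modulus, and let $\theta'=\theta+\frac12\sum_i(\omega_i-\omega_i')$. Then
$$\|g_{\omega,\theta}-g_{\omega',\theta'}\|^2\le\frac{\|\omega-\omega'\|_2^2}{12}\le\frac{\|\omega\|_1^2}{12r}\le\frac{|\omega|^2}r.$$
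Both $\operatorname{dist}(\cdot,V)$ and $\Delta_A^{1/2}$ are seminorms dominated by $\|\cdot\|$. So replacing $k$ by $\min\{k,r\}$ changes $w_2$ and $\beta_{h,k}$ by at most $r^{-1/2}$, and we may assume $k$ constant. Below, $g=g_{\omega,\theta}$ with $\|\omega\|_0\le k$. By (2.11), $\|g^{\ge h}\|\le|\omega|/2$.

*Lower estimate.* Given $V$ with $\dim V\le n$, let $P$ project onto $\{v^{\ge h}:v\in V\}$. For a random permutation $\tau$,
$$\operatorname{dist}(\tau g,V)^2\ge\|g^{\ge h}\|^2-\|P\tau g^{\ge h}\|^2.$$
Let $A$ be the compression of $\mathbb E(\tau^{-1}P\tau)$ to $H_{\{1,\dots,h\}}$. Then $0\le A\le I$ and $\operatorname{tr}A\le n/\binom dh$. Moreover, $\mathbb E\|P\tau g_U\|^2=\langle Ag_U,g_U\rangle$ whenever $\#U=h$.

Let $U\ne U'$ both have $h$ elements. Given the restriction of $\tau$ to $U$, the set $\tau U'$ is uniformly distributed over at least $d-h$ sets. Bessel's inequality gives
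$$\mathbb E\langle P\tau g_U,\tau g_{U'}\rangle^2\le\|g_U\|^2\|g_{U'}\|^2/(d-h).$$
Also $\mathbb E\|P\tau g^{\ge h+1}\|^2=o(1)|\omega|^2$, by Lemma 2.8 applied to $f=g^{\ge h}$. Altogether, uniformly in $V,\omega,\theta$,
$$\mathbb E\operatorname{dist}(\tau g,V)^2\ge\Delta_A(g)-o(1)|\omega|^2.$$
If $\operatorname{tr}A>\xi$, multiply $A$ by $\xi/\operatorname{tr}A$, which changes it by $o(1)$ in norm. Hence $w_2^2\ge\beta_{h,k}(\xi)^2-o(1)$.

*Upper estimate.* By approximation in norm, it suffices to consider a fixed operator $A=\sum_{s=1}^L\alpha_s\langle\cdot,\varphi_s\rangle\varphi_s$, with orthonormal $\varphi_s$ and $0\le\alpha_s\le1$, such that $\operatorname{tr}A<\xi$ or $A=0$. For each $s$, choose a real orthogonal projection matrix $\Pi^s$, indexed by the $h$-element sets, of rank $\lfloor\alpha_s\binom dh\rfloor$ and such that
$$\max_{U,U'}|\Pi^s_{UU'}-\alpha_s\mathbf 1_{U=U'}|\to0.$$
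A uniformly random projection has this property with probability tending to one. This follows from concentration on the sphere [13], applied to the coordinate vectors and their pairwise sums.

Write $\varphi_{s,U}$ for the copy of $\varphi_s$ in $H_U$. Let $V$ be spanned by the functions $\sum_Uy_U\varphi_{s,U}$ with $y$ in the range of $\Pi^s$, and by the monomials of degree at most $m$ in fewer than $h$ variables. Let $m\to\infty$ so slowly that there are $o(n)$ such monomials. Then $\dim V\le n$.

By (2.11), the components of $g$ with $\#U<h$ contribute $o(1)|\omega|^2$ to the squared error. The projection of $g^{\ge h}$ onto $V$ has squared norm
$$\sum_{s,U,U'}\Pi^s_{UU'}\langle g_U,\varphi_s\rangle\langle g_{U'},\varphi_s\rangle,$$
and this sum has a bounded number of nonzero terms. Thus $\operatorname{dist}(g,V)^2\le\Delta_A(g)+o(1)|\omega|^2$, and (2.5) completes the proof of (i).

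**(ii)** Here $R=kt$ with $t=\bar q^{-1}(j/k)$, so $j/\kappa\le R\le2\pi j$. There is $\eta=\eta(\delta)\in(0,1)$ such that
$$\bar q((1-\delta)y)\le(1-\eta)\bar q(y)\qquad(0<y\le2\pi).\tag{2.16}$$
Indeed, $\bar q((1-\delta)y)/\bar q(y)$ is continuous, smaller than $1$, and equal to $1-\delta$ near zero.

*Upper estimate.* On $\Omega((1-\delta)R)$, Jensen's inequality gives $\sum_iq(\omega_i)\le k\bar q((1-\delta)t)\le(1-\eta)j$. Since $\binom d{j-1}<n$, Lemma 2.9 with $h=j$ and Lemma 2.7(b) apply.

*Lower estimate.* We may assume that $t$ converges. If $t\to2\pi$, then $R\sim2\pi j$. The vectors with $\lfloor j/2\rfloor$ entries $1$, $\lceil j/2\rceil$ entries $-1$, and zeros elsewhere number at least $n\binom j{\lfloor j/2\rfloor}$. So (2.9), with $M=\lceil j/2\rceil$, gives the claim.

Otherwise, $t'=t/(1-\delta)\le2\pi$ for small $\delta$, and (2.16) gives $k\bar q(t')\ge(1+\eta)j$. The point $(t',\bar q(t'))$ is a convex combination, with weights $\alpha_1,\alpha_2$, of two points $(t_1,q(t_1))$ and $(t_2,q(t_2))$. Since $\bar q$ is linear on $[0,t_0]$ and agrees with $q$ at $t_0$, we may take $t_1,t_2\in\{0\}\cup[t_0,2\pi]$.

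Let $\omega$ have $\lfloor\alpha_1k\rfloor$ entries $\pm t_1$, $\lfloor\alpha_2k\rfloor$ entries $\pm t_2$, and zeros elsewhere. Choose the signs so that $|\sum_i\omega_i|\le2\pi$. Then
$$\omega\in\Omega\Big(\frac R{1-\delta}+2\pi\Big),\qquad\|\omega\|_0\le\frac{kt'}{t_0}=O(j),\qquad\sum_iq(\omega_i)\ge(1+\eta)j-2 .$$
For $h=\lceil(1+\eta/2)j\rceil$, Chebyshev's inequality gives $\|e_\omega-e_\omega^{\ge h}\|\to0$. For any $P$ of rank at most $n\le\binom dj$, Lemma 2.8 gives
$$\mathbb E\|P\tau e_\omega^{\ge h}\|^2\le2^{O(j)}\Big(\frac h{d-h}\Big)^{\eta j/2}\to0 .$$
Now apply Lemma 2.7(a).

**(iii)** Here $R=ad$. We use two standard properties of the entropy [14]. It is concave, and
$$S(\nu)\le\sum_r\langle\rho_\nu\varphi_r,\varphi_r\rangle\ln(1/v_r)$$
for each orthonormal basis $(\varphi_r)$ and each positive probability vector $(v_r)$.

Take the Fourier basis and $v_r=(1+|r|)^{-s}/\zeta_s$. By (2.14), $\mathcal S(y,b)\le\ln\zeta_s+Ksy$ for all $s>1$. So $\mathcal S(y,b)$ is finite and tends to zero with $y$. It is also concave and nondecreasing in $y$. It is unbounded, as one sees by spreading mass $b$ over many nonzero multiples of $2\pi$. Hence it is an increasing bijection, and $a$ is well defined.

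*Lower estimate.* Choose $\nu$ admissible for $\mathcal S((1+\delta)a,b)$ with $S(\nu)>\lambda$. Reflecting $\nu$ preserves the spectrum of $\rho_\nu$, so by concavity we may take $\nu$ symmetric. After mixing it with a small mass at $0$, we may also assume $\nu(\mathbb R\setminus\{0\})<b$.

Draw $\omega$ from $\nu^{\otimes d}$. By the law of large numbers, $\omega\in\Omega((1+2\delta)R)$ with probability tending to one. Fix $\lambda<\lambda'<S(\nu)$. The eigenvalues of $\rho_\nu^{\otimes d}$ are the products $p_{r_1}\cdots p_{r_d}$. By the law of large numbers again, those exceeding $e^{-d\lambda'}$ have sum $o(1)$. So, if $P$ has rank at most $n$,
$$\mathbb E\|Pe_\omega\|^2=\operatorname{tr}(P\rho_\nu^{\otimes d})\le ne^{-d\lambda'}+o(1)\to0,$$
and Lemma 2.7(a) applies.

*Upper estimate.* Let $a'=(1-\delta)a$. For $b'>b$, mixing with a mass at $0$ shows that $\mathcal S(a',b')\le(b'/b)\mathcal S(a',b)$. We can therefore fix $b'>b$ and $\lambda_1,\lambda_2$ with
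$$\mathcal S(a',b')<\lambda_1<\lambda_2<\lambda.$$
The set $\mathcal K$ of measures admissible for $\mathcal S(a',b')$ is tight and weakly closed, hence weakly compact. It contains the empirical distribution of the $d$ components of each $\omega\in\Omega((1-\delta)R)$.

Fix $\nu\in\mathcal K$, and let $p_r$ be the eigenvalues of $\rho_\nu$. List the Fourier basis as $\psi_1,\psi_2,\dots$ by increasing modulus of the frequency. Let $\varphi_1,\dots,\varphi_L$ be an orthonormal eigenbasis of the compression of $\rho_\nu$ to $\operatorname{span}(\psi_1,\dots,\psi_L)$, with decreasing eigenvalues. Put $\varphi_r=\psi_r$ for $r>L$. The min–max principle gives $\langle\rho_\nu\varphi_r,\varphi_r\rangle\le p_r$ for $r\le L$.

Put $v_r=(1-\eta)p_r+\eta/(2r^2)$, so that $\sum_r v_r\le1$. Let $Z_t$ take the value $\ln(1/v_r)$ with probability $|\langle e_t,\varphi_r\rangle|^2$. Then
$$\int\mathbb EZ_t\,\nu(dt)\le S(\nu)-\ln(1-\eta)+\sum_{r>L}\langle\rho_\nu\psi_r,\psi_r\rangle\ln\frac{2r^2}\eta .$$
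The last series converges by (2.14). Taking $\eta$ small and then $L$ large makes the right side smaller than $\lambda_1$.

By (2.13), the series defining $\mathbb EZ_t$ converges locally uniformly, so $\mathbb EZ_t$ is continuous in $t$. By (2.14), $\mathbb EZ_t^2=O(\ln^2(2+|t|))$. Since first moments are bounded on $\mathcal K$, the map $\nu'\mapsto\int\mathbb EZ_t\,\nu'(dt)$ is weakly continuous there. It is thus smaller than $\lambda_1$ on a neighborhood of $\nu$ in $\mathcal K$.

Let $W_\nu$ be spanned by the products $\varphi_{r_1}(x_1)\cdots\varphi_{r_d}(x_d)$ with $v_{r_1}\cdots v_{r_d}\ge e^{-d\lambda_2}$. Its dimension is at most $e^{d\lambda_2}$. If the empirical distribution of $\omega$ lies in the neighborhood just found, then, with independent summands,
$$\operatorname{dist}(e_\omega,W_\nu)^2=\mathbb P\Big(\sum_iZ_{\omega_i}>d\lambda_2\Big)=O(1/d),$$
because the sum has mean below $d\lambda_1$ and variance $O(d)$. Finitely many neighborhoods, chosen independently of $d$, cover $\mathcal K$. The sum of the corresponding spaces has dimension $o(n)$, and Lemma 2.7(b) applies.

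**(iv)** Here $R=2\pi k\mu$. Since $G'(y)\ge1/y$, we have $G(sy)\ge G(y)+\ln s$ for $s,y\ge1$. The standard entropy bounds for binomial coefficients [15, Chapter 10] read
$$\frac{e^{rG(M/r)}}{\sqrt{8r}}\le2^r\binom Mr\le e^{rG(M/r)}\qquad(1\le r\le M).$$

*Lower estimate.* Let $r_1=\lfloor k/2\rfloor$, $r_2=\lceil k/2\rceil$, and $M=\lceil(1+\delta)\mu r_2\rceil$. The number of integer vectors with $r_1$ positive entries, $r_2$ negative entries, and $|l|\le M$ is
$$\binom dk\binom k{r_1}\binom M{r_1}\binom M{r_2}\ge\binom dk\frac{e^{kG((1+\delta)\mu)}}{8k(k+1)}\ge\frac{(1+\delta)^k}{8k(k+1)}\,n .$$
Apply (2.9), noting that $4\pi M\sim(1+\delta)R$.

*Upper estimate.* Now let $M=\lfloor(1-\delta)k\mu\rfloor$. Then
$$\binom dk2^k\binom Mk\le(1-\delta)^kn.\tag{2.17}$$
Indeed, the left side vanishes if $M<k$. Otherwise $\mu>1$, so $G(\mu)=u$ and $G(M/k)\le u+\ln(1-\delta)$.

Let $\omega=2\pi z\in\Omega((1-2\delta)R)$, so that $\|z\|_1\le(1-2\delta)k\mu$. Let $J$ be a $k$-element set containing the support of $z$. We shall write
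$$X=Y+D,\qquad Y\in\mathcal Y_J,\quad D\in\mathbb Z^J,\quad\mathbb E\,\ell(D)\le\eta^2k.\tag{2.18}$$
Here $\eta\to0$ independently of $\omega$, and $\mathcal Y_J$ is a set of at most $2^k\binom Mk$ vectors that depends on $\omega$ only through $J$.

Given (2.18), with probability at least $1-\eta$ the vector $X$ lies in
$$\Lambda=\bigcup_J\{y+l:y\in\mathcal Y_J,\ l\in\mathbb Z^J,\ \ell(l)\le\eta k\}.$$
By (2.15) and (2.17), $\#\Lambda\le(1-\delta)^ke^{o(k)}n=o(n)$, and Lemma 2.7(b) applies. There are two cases.

*Case 1: $\mu\to\infty$.* Take $\mathcal Y_J=\{y\in\mathbb Z^J:\|y\|_1\le M-k\}$. Let $D_i=X_{z_i}-[z_i]$ when this exceeds $\sqrt\mu$ in modulus, and $D_i=0$ otherwise. Then $\|X-D\|_1\le\|z\|_1+k(\sqrt\mu+1)\le M-k$. By (2.13), $\mathbb E\,\ell(D)=o(k)$.

*Case 2: $\mu$ is bounded and $k/d\to0$.* Lemma 2.9, with $h=k$, handles all $\omega$ with $\sum_i q(\omega_i)\le(1-2\gamma)k$, at the cost of adding $o(n)$ points to $\Lambda$. So (2.18) is needed only when
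$$\sum_{i\in J}\operatorname{sinc}^2(\pi z_i)<2\gamma k.$$
Take $\mathcal Y_J=\{y\in(\mathbb Z\setminus\{0\})^J:\|y\|_1\le M\}$. For $i\in J$, let $Y_i$ be a nonzero integer nearest to $z_i$. Considering $|z_i|\le1/2$ and $|z_i|>1/2$ separately, one finds
$$|z_i-Y_i|^2\le|z_i-Y_i|\le2(1+|z_i|)\,|\operatorname{sinc}(\pi z_i)|.$$
Two applications of the Cauchy–Schwarz inequality give $\|z-Y\|_1=O(\gamma^{1/4}k)$. Hence $Y\in\mathcal Y_J$. Finally, (2.13) gives $\mathbb E\ln(1+|X_{z_i}-Y_i|)\le K|z_i-Y_i|$, since either $Y_i=[z_i]$ or $1/2\le|z_i-Y_i|\le1$. This proves (2.18).

**(v)** The unit ball of $|\cdot|$ in $\mathbb R^k$ meets each orthant in a product of two simplices. Its volume is therefore $\sum_h\binom kh/(h!(k-h)!)=\binom{2k}k/k!$. Put $\alpha_M(l)=(1-|l|^2/M^2)_+$. As $M\to\infty$, Riemann sums give
$$\sum_{l\in\mathbb Z^k}\alpha_M(l)\sim\sum_{l\in(\mathbb Z\setminus\{0\})^k}\alpha_M(l)\sim\frac2{(k+2)\,k!}\binom{2k}kM^k=\frac n{\binom dk}\Big(\frac{4\pi M}R\Big)^k.\tag{2.19}$$

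*Lower estimate.* Suppose that $w_2\le\sqrt2/((1+\delta)R)$ along a subsequence. The terms of (2.8) with $\|l\|_0=k$ then give $n\ge(1-o(1))(1+\delta)^kn$, a contradiction.

*Upper estimate.* Let $M=(1-\delta)R/(4\pi)$, fix a positive integer $B$, and work first in $k$ variables. Consider the pairs $\{\pm l\}$ with $0<|l|<M$. Call two pairs close if they have members at $l_\infty$-distance at most $2B$. Each pair is close to at most $(4B+1)^k$ pairs. So $O_B(1)$ colors suffice to give distinct close pairs different colors.

Classify the pairs by color and by $s=\lceil B\alpha_M(l)\rceil$. Cut each class into blocks of $B$ pairs. Only $O_B(1)$ pairs are left over in total.

For a block $\{\pm l^1\},\dots,\{\pm l^B\}$, let $Z\subseteq\mathbb C^B$ be spanned by $s$ columns of the discrete Fourier matrix. The orthogonal projection onto $Z$ has all diagonal entries equal to $s/B$. Associate with the block the $2s$-dimensional real space
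$$\Big\{\operatorname{Re}\sum_{r=1}^By_re_{2\pi l^r}:y\in Z\Big\}.$$
Let $V_0$ be the sum of these spaces, the constants, and the span of the sines and cosines of the leftover pairs. Then
$$\dim V_0\le\sum_l\alpha_M(l)+O(M^k/B)+O_B(1).$$
If a real trigonometric polynomial $\tilde g=\sum_lc_le_{2\pi l}$ involves at most one pair from each block, then
$$\operatorname{dist}(\tilde g,V_0)^2\le\sum_l(1-\alpha_M(l))|c_l|^2\le M^{-2}\sum_l|l|^2|c_l|^2.\tag{2.20}$$

Let $\omega=2\pi z$ with $|z|\le M$. Truncate the Fourier series of $e^{\mathrm i\theta}e_\omega$ to the indices with $|l_i-[z_i]|\le B$ for all $i$, and let $\tilde g$ be the real part. By (2.13), $\|g_{\omega,\theta}-\tilde g\|^2\le2k/B$. The pairs occurring in $\tilde g$ are mutually close and satisfy $|l|\le|z|+k(B+1)$. Hence (2.20) gives
$$\operatorname{dist}(g_{\omega,\theta},V_0)\le\frac{|z|}M\|g_{\omega,\theta}\|+2\sqrt{\frac{2k}B}+\frac{k(B+1)}M .$$
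By (2.12), the square of the first term is at most $|z|^2/(2M^2)+O(1/M)$.

Let $B\to\infty$ slowly enough, and let $V$ be the sum of the copies of $V_0$ over all $k$-element sets of variables. Then $V$ satisfies (2.10) with $(1-\delta)R$ in place of $R$. By (2.19), $\dim V\le((1-\delta)^k+o(1))n$. Lemma 2.7(b) completes the proof of (v).

**Exhaustiveness.** Pass to a subsequence along which all the quantities below converge in the extended real line. If $u\to\infty$, then (iv) or (v) applies. Otherwise $\ln n\le\ln\binom dk+O(k)$. The right side is $O(d)$, and it is $o(d)$ when $k/d\to0$. Thus $d\to\infty$, and either (iii) applies or $\ln n=o(d)$.

Suppose that $\ln n=o(d)$. If $j>k$, then $k/d\to0$ and $u>0$. So (iv) applies if $k\to\infty$, and (i) applies with $h=k$ if $k$ is constant. If $j\le k$ and $j\to\infty$, then (ii) applies. If $j\le k$ and $j$ is constant, then (i) applies with the least $h$ for which $n/\binom dh$ is bounded. □

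*Remark 2.10.* Periodic test functions, such as those of [2, 3], cannot give the constant in (ii) when $j/k\le q(t_0)$. The vectors with $\|l\|_1\le(1-\gamma)j$ belong to the set $\Lambda$ of Lemma 2.9 (with $h=j$), so there are $o(n)$ of them. For every other $l$, the function $g_{2\pi l,\theta}/|2\pi l|$ has norm at most $\sqrt2/(2\pi(1-\gamma)j)$. The subclass with frequencies in $2\pi\mathbb Z^d$ therefore has width at most $(1+o(1))\sqrt2/(2\pi j)$. The full class has width $\sim\sqrt2\kappa/j$, and $2\pi\kappa\ge\pi q(4)/2>1.24$.

## 3. Application to Functional Optimization Problems

In [3, Proposition 3.2], moduli of convexity and continuity are used to convert approximation bounds into bounds for approximate optimization. For quadratic moduli the conversion loses nothing.

Fix $0<c\le L$. Let $\mathcal F$ be the set of functionals $\Phi$ on $\mathcal L_2([0,1]^d)$ that are uniformly convex with modulus $ct^2/2$, have a minimizer $f^\circ\in\Gamma_{d,k,C}$, and satisfy
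$$\Phi(f)-\Phi(f^\circ)\le\tfrac L2\|f-f^\circ\|^2\qquad\text{for all }f.\tag{3.1}$$

**Proposition 3.1.** *For all $n,d,k$,*
$$\inf_{\dim V\le n}\ \sup_{\Phi\in\mathcal F}\ \inf_{f\in V}\big(\Phi(f)-\Phi(f^\circ)\big)=\tfrac L2\,C^2\,w_2(n,d,k)^2.\tag{3.2}$$
*For each $\Phi\in\mathcal F$, some perceptron $f_n$ with $n$ sigmoidal units satisfies $\Phi(f_n)-\Phi(f^\circ)\le2LC^2/n$.*

*Proof.* Applying (3.1) to the projection of $f^\circ$ onto $V$ shows that the left side of (3.2) is at most the right side. For the reverse inequality, note that $\frac L2\|\cdot-f^\circ\|^2$ belongs to $\mathcal F$ for each $f^\circ\in\Gamma_{d,k,C}$. The last assertion follows from (3.1) and Theorem 2.1. □

Propositions 2.3 and 2.5 thus give the order and the exact asymptotics of the error of the best Ritz method on $\mathcal F$. For $L=c$ and $n\ge\binom{d+k}k$, the value (3.2) exceeds the lower bound [3, (3.29)] by a factor of order $(d/k)^{2-2/k}$.

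## 4. Discussion

The fixed-basis side of the comparison in [2, 3] is now known within an absolute factor for all parameters, and with the exact constant in the $\mathcal L_2$-norm as $n\to\infty$. For fixed $k$ and high accuracy, part (v) of Proposition 2.5 shows that not knowing the active variables multiplies the required number of fixed units by $(1+o(1))\binom dk$. Treating each candidate set of variables separately is then asymptotically optimal. A perceptron avoids this factor, since its inner parameters can select the variables.

The constants in parts (i) and (iii) are given by variational problems that do not involve $n$ or $d$; we have not found closed forms for them in general. For $2<p\le\infty$ the widths are determined only within the factor $2\pi e$, and the range $p<2$ is not treated.

## References

[1] R. Zoppoli, M. Sanguineti, and T. Parisini, "Approximating networks and extended Ritz method for the solution of functional optimization problems," *Journal of Optimization Theory and Applications*, vol. 112, pp. 403–440, 2002.

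[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, pp. 930–945, 1993.

[3] G. Gnecco, "A comparison between fixed-basis and variable-basis schemes for function approximation and functional optimization," *Journal of Applied Mathematics*, vol. 2012, Article ID 806945, 2012.

[4] V. Kůrková and M. Sanguineti, "Comparison of worst case errors in linear and neural network approximation," *IEEE Transactions on Information Theory*, vol. 48, pp. 264–275, 2002.

[5] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Foundations of Computational Mathematics*, vol. 24, 2024.

[6] L. Wu and J. Long, "A spectral-based analysis of the separation between two-layer neural networks and linear methods," *Journal of Machine Learning Research*, vol. 23, 2022.

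[7] T. Kühn, S. Mayer, and T. Ullrich, "Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings," *SIAM Journal on Numerical Analysis*, vol. 54, 2016.

[8] V. D. Nguyen, V. K. Nguyen, and W. Sickel, "$s$-Numbers of embeddings of weighted Wiener algebras," *Journal of Approximation Theory*, vol. 279, 2022; arXiv:2011.07663.

[9] R. S. Ismagilov, "On $n$-dimensional diameters of compacts in a Hilbert space," *Functional Analysis and Its Applications*, vol. 2, 1968.

[10] B. Schumacher, "Quantum coding," *Physical Review A*, vol. 51, pp. 2738–2747, 1995.

[11] R. Jozsa, M. Horodecki, P. Horodecki, and R. Horodecki, "Universal quantum information compression," *Physical Review Letters*, vol. 81, pp. 1714–1717, 1998.

[12] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Annals of Statistics*, vol. 49, 2021.

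[13] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[14] A. Wehrl, "General properties of entropy," *Reviews of Modern Physics*, vol. 50, pp. 221–260, 1978.

[15] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.
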